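# A Short Proof of Optimal Auditing against Adversarial Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who pays agents according to their own reports can deter false claims through costly audits. Das, Yu, and Zhang showed that, when agents of $m$ types play the equilibrium worst for the principal, a search over $O(m^2)$ critical audit vectors finds a nearly optimal policy in $O(m^2)$ time. We give a shorter proof, for the same algorithm and with the same error bound. It replaces their two successive approximations by one comparison between an arbitrary audit vector and an average of two critical vectors. This comparison also yields their theorems on social welfare and on adaptive costly audits.

## 1 Introduction

Benefit agencies, lenders, and tax offices act on claims that are expensive to check. Frequent audits waste resources on honest applicants, and rare audits invite fraud. The best policy may therefore tolerate some misreporting, and it must allow for applicants who break ties against the auditor.

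Das, Yu, and Zhang [4] model this problem as a game between a principal and a population of agents. Their main theorem says that the best vector in an explicit list of *critical* audit vectors is nearly optimal. Its proof uses four lemmas. The first classifies all best responses, and the second analyzes a continuous family of *equalized* vectors. The third moves an arbitrary vector into that family, in three cases, so that no agent is left indifferent. The fourth moves along the family to a critical vector, by computing the slope of the principal's utility, splitting on its sign, and bounding its size.

We avoid both moves. We fix one equilibrium of the given vector and never change it. Against this fixed behavior, we compare the vector with a weighted average of two critical vectors. Ties under the given vector need not be broken, and we need not determine which of the two critical vectors is better.

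For example, suppose the possible payments are 100, 200, and 300, and under some policy the most attractive false claim is worth 130 after expected fines. One critical vector holds the value of that claim just above 100, and another holds it just below 200. Average them with weights 0.7 and 0.3. Up to a small error, the average audits the false claim as often as the original policy did, and audits honest claims no more often. So one of the two critical vectors is almost as good as the original policy, or better.

**Our contributions.**

1. We prove the main theorem of [4] in full (Theorem 1), from a short observation on equilibria and one averaging inequality. The equalized family, the three-case reduction, and the slope calculation are not used. The whole proof is in §3.1 and Appendix A.1, and relies on no outside result.
2. The same comparison gives the theorems of [4] on social welfare (Theorem 2) and adaptive costly audits (Theorem 3).
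3. We show that the constant in the error bound is best possible for this algorithm (Proposition 1).

### 1.1 Related Work

The closest work is [4], which contains the only earlier proof we know. The model, the algorithm, and the statements of Theorems 1–3 are theirs. We also take three ideas from them: the threshold form of equilibria, the affinity of the principal's utility once reports are fixed, and evaluation by partial sums. Our Lemma 1 is the part of their Lemmas 1 and 2 that we need. What is new is the direct comparison in Lemma 2, which replaces their Lemmas 3 and 4. Rounding a number to the ends of an interval while preserving its mean is itself a standard device, as in randomized rounding [7].

In general Stackelberg games, Conitzer and Sandholm [3] compute optimal commitments by fixing the follower's response and solving a linear program. Von Stengel and Zamir [8] study when a small change of commitment makes a desired response unique. In security games, Kiekintveld et al. [6] equalize the attacker's payoff across covered targets. Critical vectors reflect both of the last two ideas.

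Other audit models have a single adversary and a tunable punishment [1], evidence shared among agents [2], or a classifier designed together with the audits [5]. Their results concern different optimization problems.

## 2 Audit Mechanism Problem

We use the model and notation of [4].

**Basic setup.** A continuum of agents has total mass $n$. A fraction $q_i>0$ has type $i\in[m]=\{0,\dots,m-1\}$, where $m\ge2$. An agent of type $i$ who reports $k$ is paid $\operatorname{pay}(k)$ and is worth $\operatorname{val}(i,k)$ to the principal. Payments satisfy
$$0=:\operatorname{pay}(-1)<\operatorname{pay}(0)<\dots<\operatorname{pay}(m-1),$$
and $\gamma=\min_{k\in[m]}(\operatorname{pay}(k)-\operatorname{pay}(k-1))$ is their smallest gap.

The principal commits to an *audit vector* $p\in[0,1]^m$ and audits report $k$ with probability $p_k$. An audit costs $\lambda\ge0$ and collects the fine $\operatorname{pen}(i,k)=\mathbf 1[i\ne k]\operatorname{pen}(k)$. We assume
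$$\operatorname{pen}(k)\ge\max\{\operatorname{pay}(k),\lambda\}\quad\text{for all }k,\tag{1}$$
so that $c_k:=\lambda/\operatorname{pen}(k)\in[0,1]$. The model also assumes
$$\operatorname{val}(i,k)\ge\operatorname{val}(i,l)\quad\text{for }i\le k\le l,\tag{2}$$
which we use only for adaptive audits.

**Agents' utilities and strategies.** Type $i$ earns $\operatorname{pay}(i)$ by telling the truth. By reporting $k\neq i$, it earns
$$\hat U_k(p)=\operatorname{pay}(k)-p_k\operatorname{pen}(k).$$
A *report strategy* is a stochastic matrix $Q$, where $Q_{i,k}$ is the probability that type $i$ reports $k$. It is an *equilibrium* if every type uses only reports that maximize its earnings. The set $Eqi(p)$ of equilibria is a product of simplices, so it is nonempty and compact.

**Principal's utility.** The principal receives
$$V_\lambda(p,Q)=n\sum_{i,k}q_iQ_{i,k}\,v_{i,k}(p),\qquad v_{i,k}(p)=\operatorname{val}(i,k)-\operatorname{pay}(k)+p_k(\operatorname{pen}(i,k)-\lambda).\tag{3}$$
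For any fixed $Q$, equilibrium or not, this is affine in $p$.

## 3 Optimal Non-Adaptive Audits with Costs

We prove the main theorem here from two lemmas. Their proofs, and those of the remaining statements, are in Appendix A. Running times count arithmetic operations and comparisons.

### 3.1 Optimizing the principal's utility

An audit vector is judged by its worst equilibrium:
$$V_\lambda(p)=\min_{Q\in Eqi(p)}V_\lambda(p,Q).\tag{4}$$
It is *$\delta$-optimal* if $V_\lambda(p)\ge\sup_{p'}V_\lambda(p')-\delta$. Some error is unavoidable, since the supremum need not be attained [4, Proposition 1].

**Theorem 1** (Utility-optimal; [4, Theorem 1])**.** *For every audit game and every $0<\epsilon\le\gamma/2$, Algorithm 1 returns a $2n\epsilon$-optimal audit vector in $O(m^4)$ time. The same search can be carried out in $O(m^2)$ time.*

We first recall the critical vectors and the algorithm. We then exhibit one equilibrium of each audit vector, state the averaging inequality, and deduce the theorem.

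Fix $0<\epsilon\le\gamma/2$. Let $\rho_k(w)=(\operatorname{pay}(k)-w)/\operatorname{pen}(k)$, the value of $p_k$ at which $\hat U_k(p)=w$.

**Definition 1** (Critical audit vectors [4])**.** For $\iota\le\kappa$ in $[m]$, put $w^+=\operatorname{pay}(\iota-1)+\epsilon$ and $w^-=\operatorname{pay}(\iota)-\epsilon$. The two *critical vectors* of $(\iota,\kappa)$ are
$$p^\pm_k=\begin{cases}0&k<\iota,\\ \rho_k(w^\pm)&k=\kappa,\\ \rho_k(w^\pm-\epsilon)&\text{otherwise.}\end{cases}\tag{5}$$

These are the vectors $\operatorname{equalize}^\pm(\iota,\kappa,\epsilon)$ of [4]. Since $2\epsilon\le\gamma$,
$$\operatorname{pay}(\iota-1)\le w^\pm-\epsilon<w^\pm<\operatorname{pay}(\iota).\tag{6}$$
Together with (1), this gives $p^\pm\in[0,1]^m$.

> **Algorithm 1** (SuccinctSearch [4]). Score $p^+$ and $p^-$ for every pair $\iota\le\kappa$, and return a vector of highest score. A vector $p$ is scored as follows.
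>
> 1. Compute $\hat u=\max_k\hat U_k(p)$ and the set $\hat A$ of maximizers.
> 2. Assign to type $i$ the value $v_{i,i}(p)$ if $\operatorname{pay}(i)>\hat u$, the value $\min_{k\in\hat A}(\operatorname{val}(i,k)-\hat u-\lambda p_k)$ if $\operatorname{pay}(i)<\hat u$, and the smaller of the two if $\operatorname{pay}(i)=\hat u$.
> 3. The score is the $q$-weighted sum of these values.

#### 3.1.1 Finding one equilibrium

For $\iota\le\kappa$, let $Q^{\iota,\kappa}$ be the *single-minded* strategy in which types $i<\iota$ report $\kappa$ and types $i\ge\iota$ tell the truth.

**Lemma 1** (Threshold equilibrium)**.** *Given $p$, let $\kappa$ maximize $\hat U_k(p)$, let $\hat u$ be the maximum, and let $\iota=\min\{i\in[m]:\operatorname{pay}(i)\ge\hat u\}$. Then $\iota\le\kappa$ and $Q^{\iota,\kappa}\in Eqi(p)$. Moreover, for any pair $\iota\le\kappa$, both of its critical vectors have $Q^{\iota,\kappa}$ as their only equilibrium.*

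#### 3.1.2 Approximation by an average of two critical vectors

**Lemma 2** (Averaging)**.** *For every audit vector $p$ there are a pair $\iota\le\kappa$, with critical vectors $p^\pm$, and a weight $\theta\in[0,1]$ such that*
$$V_\lambda(p)\le\theta V_\lambda(p^+)+(1-\theta)V_\lambda(p^-)+2n\epsilon.\tag{7}$$

The pair comes from Lemma 1. The weight expresses the value of the best lie as an average of the two neighboring payments, as in the example of §1. With reports held fixed, replacing $p$ by $\theta p^++(1-\theta)p^-$ then costs the principal at most $2\epsilon$ per agent.

**Proof of Theorem 1.** Let $p$ be a critical vector of $(\iota,\kappa)$, with level $w\in\{w^+,w^-\}$. By (5) and (6), the algorithm finds $\hat u=w$ and $\hat A=\{\kappa\}$, and no type has $\operatorname{pay}(i)=\hat u$. The score is therefore $V_\lambda(p,Q^{\iota,\kappa})/n$, which equals $V_\lambda(p)/n$ by Lemma 1. So the output $p^*$ maximizes $V_\lambda$ over the critical vectors. By (7), every audit vector has value at most $V_\lambda(p^*)+2n\epsilon$.

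There are $m(m+1)$ candidates, each scored in $O(m^2)$ time, which gives $O(m^4)$. For the faster bound, substitute (5) into (3). The score is
$$\sum_{i<\iota}q_i\operatorname{val}(i,\kappa)-\bigl(w+\lambda\rho_\kappa(w)\bigr)\sum_{i<\iota}q_i+\sum_{i\ge\iota}q_i\bigl(\operatorname{val}(i,i)-\operatorname{pay}(i)-\lambda\rho_i(w-\epsilon)\bigr)+q_\kappa c_\kappa\epsilon.\tag{8}$$
The last term accounts for type $\kappa$ being audited with probability $\rho_\kappa(w)$ rather than $\rho_\kappa(w-\epsilon)$.

For each $\kappa$, the first sum is a running sum in $\iota$. The other two sums do not involve $\kappa$, so we compute them directly, in $O(m)$ time for each of the $2m$ choices of $(\iota,w)$. All scores thus take $O(m^2)$ time, and only the winning vector needs to be written out. ∎

The factor 2 is not an artifact of the proof.

**Proposition 1.** *For every $m\ge2$ there is a game in which, for all $0<\epsilon\le\gamma/2$, the value of the output of Algorithm 1 is at least $(2-1/m)n\epsilon$ below $\sup_pV_\lambda(p)$.*

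### 3.2 Optimizing social welfare

Payments and fines are transfers, so social welfare is
$$W_\lambda(p,Q)=n\sum_{i,k}q_iQ_{i,k}(\operatorname{val}(i,k)-\lambda p_k).$$
Define $W_\lambda(p)$ by the worst equilibrium, as in (4).

**Theorem 2** (Welfare-optimal; [4, Theorem 3])**.** *For every audit game and every $\epsilon>0$, a $2n\epsilon$-optimal audit vector for $W_\lambda$ can be computed in $O(m^2)$ time.*

Here only audit costs change when $p$ is replaced by the average, and the proof of Lemma 2 already bounds that change.

## 4 Optimal Adaptive Audits with Costs

An *adaptive strategy* $\pi$ chooses the audit vector as a function of the report distribution $\hat q$, where $\hat q_k=\sum_iq_iQ_{i,k}$. Its equilibria are the strategies $Q$ with $Q\in Eqi(\pi(\hat q))$. Its value $V_\lambda(\pi)$ is the infimum of $V_\lambda(\pi(\hat q),Q)$ over them, or $-\infty$ if there are none. Following [4], we assume (2) and
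$$\operatorname{pay}(k)/\operatorname{pen}(k)\ \text{ is nondecreasing in }k.\tag{9}$$

**Theorem 3** ([4, Theorem 4])**.** *Assume (2) and (9), and let $p^*$ be the output of Algorithm 1 for $0<\epsilon\le\gamma/2$. The constant strategy $\pi\equiv p^*$ is $2n\epsilon$-optimal among adaptive strategies. Moreover,*
$$\sup_\pi V_\lambda(\pi)=\sup_{p,\ Q\in Eqi(p)}V_\lambda(p,Q).$$

Rescaling $\epsilon$ gives any desired accuracy in $O(m^2)$ time. The proof, in Appendix B, shows that under these assumptions the right side of (7) bounds the principal's utility at every equilibrium of $p$. The dictator strategies of [4] are not needed.

## 5 Discussion and Future Work

The averaging argument uses two features of the model: the payoff from a lie does not depend on who tells it, and the objective is affine once reports are fixed. The pair and the weight in Lemma 2 do not depend on the prior. Hence (7) can be summed over rounds with changing priors, which is the comparison needed for the online algorithm of [4].

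We have not treated hard budgets, where an average can be affordable although one of its two components is not. Penalties that depend on the true type would also need a new idea, since the best lie would no longer have a single value.

## References

[1] J. Blocki, N. Christin, A. Datta, A. D. Procaccia, and A. Sinha. Audit games. *IJCAI*, 2013. arXiv:1303.0356.

[2] H.-W. Chou and H.-T. Yang. Optimal auditing with shared-evidence in static and strategic settings. arXiv:2612.38814, 2026.

[3] V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *ACM EC*, 2006.

[4] S. Das, F.-Y. Yu, and Y. Zhang. Optimally auditing adversarial agents. *AAAI*, 2026. Statement numbers refer to arXiv:2604.25085.

[5] R. Ebrahimi and M. Franceschetti. Strategic classification has a missing lever: Audit risk. arXiv:2609.22534, 2026.

[6] C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. *AAMAS*, 2009.

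[7] P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7:365–374, 1987.

[8] B. von Stengel and S. Zamir. Leadership games with convex strategy sets. *Games and Economic Behavior* 69(2):446–457, 2010.

## A Proofs in Section 3

### A.1 Proofs of the two lemmas

**Proof of Lemma 1.** Since $\operatorname{pay}(\kappa)\ge\hat U_\kappa(p)=\hat u$, the index $\iota$ exists and is at most $\kappa$. No lie earns more than $\hat u$. A type $i\ge\iota$ earns at least $\hat u$ by telling the truth. A type $i<\iota$ earns less than $\hat u$ by telling the truth and exactly $\hat u$ by reporting $\kappa$. Hence $Q^{\iota,\kappa}\in Eqi(p)$.

For a critical vector of $(\iota,\kappa)$, (5) and (6) show that $\kappa$ is the only maximizer of $\hat U_k$ and that $\operatorname{pay}(\iota-1)<\hat u=w^\pm<\operatorname{pay}(\iota)$. Each of the best responses above is then unique. ∎

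**Proof of Lemma 2.** Take $\kappa,\hat u,\iota$ from Lemma 1, and put $Q=Q^{\iota,\kappa}$ and $u=\max\{\hat u,0\}$. Then $\operatorname{pay}(\iota-1)\le u\le\operatorname{pay}(\iota)$. Define $\theta\in[0,1]$ and $\bar p$ by
$$u=\theta\operatorname{pay}(\iota-1)+(1-\theta)\operatorname{pay}(\iota),\qquad\bar p=\theta p^++(1-\theta)p^-.$$
For $k\ge\iota$, Definition 1 puts $\hat U_k(p^+)$ within $2\epsilon$ of $\operatorname{pay}(\iota-1)$ and $\hat U_k(p^-)$ within $2\epsilon$ of $\operatorname{pay}(\iota)$. Averaging gives
$$|\hat U_k(\bar p)-u|\le2\epsilon\qquad(k\ge\iota).$$

Keep $Q$ fixed and replace $p$ by $\bar p$. A truthful type $i\ge\iota$ has $\hat U_i(p)\le u$, so on it the principal loses
$$v_{i,i}(p)-v_{i,i}(\bar p)=\lambda(\bar p_i-p_i)=c_i\bigl(\hat U_i(p)-\hat U_i(\bar p)\bigr)\le2\epsilon.\tag{10}$$
If there is a lying type $i<\iota$, then $\hat u>\operatorname{pay}(i)>0$, so $\hat U_\kappa(p)=u$. On such a type she loses
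$$v_{i,\kappa}(p)-v_{i,\kappa}(\bar p)=(\operatorname{pen}(\kappa)-\lambda)(p_\kappa-\bar p_\kappa)=(1-c_\kappa)\bigl(\hat U_\kappa(\bar p)-u\bigr)\le2\epsilon.\tag{11}$$
Summing over types,
$$V_\lambda(p)\le V_\lambda(p,Q)\le V_\lambda(\bar p,Q)+2n\epsilon=\theta V_\lambda(p^+)+(1-\theta)V_\lambda(p^-)+2n\epsilon.$$
The first inequality holds because $Q\in Eqi(p)$. The equality holds because (3) is affine and $Q$ is the only equilibrium of $p^+$ and of $p^-$. ∎

### A.2 Proofs of sharpness and welfare optimality

**Proof of Proposition 1.** Take $q$ uniform, $\operatorname{pay}(k)=k+1$, $\operatorname{pen}(k)=\lambda=m$, and $\operatorname{val}(i,k)=H\cdot\mathbf 1[i=k]$ with $H>m(m+1)$. Then $\gamma=1$. A liar contributes a negative amount to (3), and a truthful type $i$ contributes $H-2\operatorname{pay}(i)+\hat U_i(p)\le H$.

Put $K=n(H-m-1)$. A critical vector with $\iota\ge1$ has value at most $n(1-1/m)H<K$. For $\iota=0$ and any $\kappa$,
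$$V_\lambda(p^+)=K+n\epsilon/m\ \le\ K+n-(2-1/m)n\epsilon=V_\lambda(p^-).$$
So the output has the value on the right. Letting $\epsilon\to0$ in that expression shows that the supremum is at least $K+n$. ∎

**Proof of Theorem 2.** Decreasing $\epsilon$ only strengthens the claim, so assume $\epsilon\le\gamma/2$. Given $p$, take $Q,\theta,\bar p$ as in the proof of Lemma 2. Every report $k$ used by $Q$ has $k\ge\iota$, so $\lambda(\bar p_k-p_k)\le2\epsilon$ by (10). Hence
$$W_\lambda(p)\le W_\lambda(p,Q)\le W_\lambda(\bar p,Q)+2n\epsilon=\theta W_\lambda(p^+)+(1-\theta)W_\lambda(p^-)+2n\epsilon.$$
The critical vector of highest welfare is therefore $2n\epsilon$-optimal. For a critical vector, $W_\lambda/n$ equals (8) plus $w\sum_{i<\iota}q_i+\sum_{i\ge\iota}q_i\operatorname{pay}(i)$. The added terms do not involve $\kappa$, so the search still takes $O(m^2)$ time. ∎

## B Proofs in Section 4

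**Proof of Theorem 3.** Given $p$, carry out the proof of Lemma 2 with $\kappa$ the *smallest* maximizer of $\hat U_k(p)$. Let $l$ be any best response of type $i$ to $p$. We show that $v_{i,l}(p)$ exceeds the contribution of type $i$ under $(\bar p,Q)$ by at most $2\epsilon$.

*Suppose $i<\iota$.* Then $\hat U_l(p)=u>0$ and $l\ge\kappa$. In
$$\rho_k(u)=\frac{\operatorname{pay}(k)}{\operatorname{pen}(k)}\Bigl(1-\frac{u}{\operatorname{pay}(k)}\Bigr),$$
both factors are nonnegative and nondecreasing for $k\ge\kappa$, the first by (9). So $p_l\ge p_\kappa$. By (2) and (11),
$$v_{i,l}(p)=\operatorname{val}(i,l)-u-\lambda p_l\le v_{i,\kappa}(p)\le v_{i,\kappa}(\bar p)+2\epsilon.$$

*Suppose $i\ge\iota$.* If $l=i$, use (10). Otherwise $\operatorname{pay}(i)\le\hat U_l(p)\le u\le\operatorname{pay}(i)$, so these quantities are equal. Since $\operatorname{pay}(l)\ge\hat U_l(p)$, we have $l>i$. By (2),
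$$v_{i,l}(p)\le\operatorname{val}(i,i)-\operatorname{pay}(i)=v_{i,i}(\bar p)+c_i\bigl(u-\hat U_i(\bar p)\bigr)\le v_{i,i}(\bar p)+2\epsilon.$$

Summing over types and reports, every $Q'\in Eqi(p)$ satisfies
$$V_\lambda(p,Q')\le V_\lambda(\bar p,Q)+2n\epsilon\le V_\lambda(p^*)+2n\epsilon.$$
The constant strategy $\pi\equiv p^*$ has value $V_\lambda(p^*)$, and any equilibrium of an adaptive strategy is an equilibrium of the audit vector it triggers. Therefore
$$V_\lambda(p^*)\le\sup_\pi V_\lambda(\pi)\le\sup_{p,\ Q'\in Eqi(p)}V_\lambda(p,Q')\le V_\lambda(p^*)+2n\epsilon.$$
This proves the first claim. The two suprema do not depend on $\epsilon$, so letting $\epsilon\to0$ proves the second. ∎
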